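# The Sharp Range of Inertia and Relaxation for the Subgradient Extragradient Method with Diminishing Steps on Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kumam and Muangchoo proved strong convergence of a relaxed inertial subgradient extragradient method, with diminishing non-summable steps, for strongly pseudomonotone equilibrium problems of Lipschitz type. Their conditions force the relaxation parameter $\vartheta$ to vanish as the inertial parameter $\theta$ approaches one. We prove strong convergence for all $\theta\in[0,1)$ and $0<\vartheta<2(1+\theta)/(1+2\theta)$, and show that this bound is sharp for every such $\theta$. The problem is assumed solvable, and the bifunction convex and subdifferentiable in its second argument. The method needs no change when the subgradients grow at most linearly, as they do for Lipschitz variational inequalities. With a step size safeguard that acts only finitely often, local boundedness of the subgradients suffices, and no Lipschitz-type condition is needed. For non-increasing steps $\zeta_k$, under a local two-sided Lipschitz-type condition, the error is $O(\exp(-\beta\sum_{k<n}\zeta_k))$ for every $\beta<\gamma\vartheta/(1-\theta)$, where $\gamma$ is the modulus of strong pseudomonotonicity. This constant is also sharp.

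**Keywords:** equilibrium problem; variational inequalities; strongly pseudomonotone bifunction; inertia; relaxation; convergence rate

## 1. Background

Let $\mathcal K$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\times\mathcal H\to\mathbb R$ satisfy $f(y,y)=0$ on $\mathcal K$. The *equilibrium problem* [1] is:

$$\text{Find } p\in\mathcal K \text{ such that } f(p,y)\ge 0,\quad\forall\, y\in\mathcal K. \tag{1}$$

Write $\Delta(x,y,z)=f(x,z)-f(x,y)-f(y,z)$. The bifunction $f$ is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in\mathcal K$;

(ii) *$\gamma$-strongly pseudomonotone*, where $\gamma>0$, if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for $x,y\in\mathcal K$;

(iii) *of Lipschitz type* if, for some $L_1,L_2>0$,

$$\Delta(x,y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2,\quad\forall\, x,z\in\mathcal H,\ y\in\mathcal K. \tag{2}$$

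For strongly pseudomonotone problems of Lipschitz type, Hieu [2] showed that the extragradient method converges strongly when its steps satisfy

$$\zeta_n>0,\qquad \zeta_n\to0,\qquad \sum_n\zeta_n=+\infty. \tag{3}$$

He also analyzed an inertial method with such steps and with inertial parameter below $1/3$ [3]. Kumam and Muangchoo [4] combined (3) with the half-space construction of Censor et al. [5], inertial parameters $\theta_n\le\theta$ and relaxation parameters $\vartheta_n$. Their strong convergence theorem requires $\vartheta_n\le(1-\theta)^2/(4\theta(1+\theta))$; see Remark 1.

A similar trade-off runs through the literature. The widest explicit range we know for relaxed inertial schemes of this form, applied to general monotone or pseudomonotone problems, is

$$0<\vartheta<\frac{2(1-\theta)^2}{1-\theta+2\theta^2}. \tag{4}$$

Attouch and Cabot [6] obtained it for the proximal method. With an additional factor below one, it appears in Boţ et al. [7] for Tseng's method, and in Izuchukwu et al. [8] for equilibrium problems. Other works admit a large nominal inertia by reducing it on-line [9], or by using two extrapolations and restricting one of them [10]. Linear rates are known for self-adaptive steps under a Lipschitz-type condition [11]. Without that condition, convergence has been proved for continuous variational inequalities in finite dimensions [12], and for square-summable normalized steps when subgradients are bounded on bounded sets [13].

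In minimization, any momentum in $[0,1)$ can be used [14–17], but the proofs rely on the objective function, which problem (1) lacks.

In this paper, we show that for steps satisfying (3) the range (4) can be replaced by

$$0\le\theta<1,\qquad 0<\vartheta<\frac{2(1+\theta)}{1+2\theta}, \tag{5}$$

which contains the rectangle $[0,1)\times(0,4/3]$. The right-hand bound is the familiar stability limit of Nesterov's method on quadratics. It appears here because, as the steps vanish, the method becomes a perturbation of Nesterov's method for $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$.

For the unchanged method of [4], we obtain (5) under linear growth of the subgradients. With a safeguard that acts finitely often, we obtain it under assumptions on $f$ weaker than those of [4]. These require neither continuity in the first argument nor boundedness on bounded sets. Under further regularity of $f$ and of the steps, we also find the sharp exponent in the rate of convergence.

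Section 2 contains the assumptions and auxiliary results. Section 3 presents the method and its analysis. Section 4 gives examples showing that the results are sharp.

## 2. Preliminaries

We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$. For a non-empty closed convex set $\mathcal C$, the metric projection is $P_{\mathcal C}$, and the normal cone at $v\in\mathcal C$ is

$$N_{\mathcal C}(v)=\{z\in\mathcal H:\langle z,y-v\rangle\le0,\ \forall\, y\in\mathcal C\}.$$

A convex function $g:\mathcal H\to\mathbb R$ that is subdifferentiable everywhere is lower semicontinuous, hence continuous, and $\partial g$ is monotone and locally bounded [18].

**Lemma 1.** *Let $g$ be as above, $\lambda>0$, and $v=\arg\min_{y\in\mathcal C}\{\lambda g(y)+\frac12\|w-y\|^2\}$. There is $t\in\partial g(v)$ with $w-\lambda t-v\in N_{\mathcal C}(v)$. For any such $t$ and any $t'\in\partial g(P_{\mathcal C}w)$,*

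$$\langle w-v,v-y\rangle\ge\lambda\big(g(v)-g(y)\big),\quad\forall\,y\in\mathcal C, \tag{6}$$

$$\|v-P_{\mathcal C}w\|\le\lambda\min\{\|t\|,\|t'\|\}. \tag{7}$$

**Proof.** The existence of $t$ is the standard optimality condition [18], and (6) follows from it. Put $x=P_{\mathcal C}w$. Adding $\langle w-\lambda t-v,x-v\rangle\le0$ and $\langle w-x,v-x\rangle\le0$ gives $\|x-v\|^2\le\lambda\langle t,x-v\rangle\le\lambda\langle t',x-v\rangle$. □

**Lemma 2.** *Let $E_n\ge0$, $\lambda_n>0$, $\sum\lambda_n=+\infty$ and $\limsup(E_{n+1}-E_n)\le0$. Suppose that for each $\delta>0$ there is $c_\delta>0$ such that $E_{n+1}\le E_n-c_\delta\lambda_n$ for all large $n$ with $E_n\ge\delta$. Then $E_n\to0$.*

**Proof.** Since $\sum\lambda_n=+\infty$, we have $E_n<\delta$ infinitely often. For large $n$, $E_n\le2\delta$ implies $E_{n+1}\le2\delta$. Hence $\limsup E_n\le2\delta$. □

We assume the following conditions.

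**(C1)** $f$ is pseudomonotone, problem (1) has a solution $p$, and $f(y,p)\le-\omega(\|y-p\|)$ for all $y\in\mathcal K$, where $\omega:[0,\infty)\to[0,\infty)$ is non-decreasing and positive on $(0,\infty)$.

**(C2)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$ for every $x\in\mathcal H$.

**(C3)** Every point of $\mathcal K$ has a neighborhood $B$ such that the sets $\partial_2f(x,y)$, for $x\in B$ and $y\in B\cap\mathcal K$, are uniformly bounded.

Under (C1) the solution is unique. A solvable $\gamma$-strongly pseudomonotone problem satisfies (C1) with $\omega(r)=\gamma r^2$.

**Lemma 3.** *Assume* (C1) *and* (C2). *If $f$ is continuous, or satisfies* (2), *then* (C3) *holds.*

**Proof.** Fix $\bar y\in\mathcal K$. For $t\in\partial_2f(x,y)$ we have $\langle t,z-y\rangle\le f(x,z)-f(x,y)$. So it suffices to bound the right-hand side above for $x,z\in\mathcal H$ and $y\in\mathcal K$ in some ball around $\bar y$; then (C3) holds on the ball of half the radius. For continuous $f$ this is clear. Under (2), use

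$$f(x,z)-f(x,y)=\Delta(x,y,z)+\Delta(y,p,z)+f(y,p)+f(p,z),$$

together with $f(y,p)\le0$ and the continuity of $f(p,\cdot)$. □

The next lemma will replace boundedness on bounded sets.

**Lemma 4.** *Assume* (C1)–(C3), *and let $0<\rho\le R$. There are $\alpha_1,\alpha_2,\alpha_3>0$ with sum one such that*

$$f(v,\alpha_1p+\alpha_2v+\alpha_3q)\le0$$

*whenever $v,q\in\mathcal K$, $\rho\le\|v-p\|\le R$ and $\|q-p\|\le R$.*

**Proof.** For $y,y'\in\mathcal K$ and $t\in\partial_2f(y,y')$ we have $f(y,y')\le\langle t,y'-y\rangle$. By (C3), there are thus $\delta\in(0,\frac12)$ and $M>0$ such that $f(y,y')\le M$ for all $y,y'\in\mathcal K$ within distance $2\delta R$ of $p$. Choose $\alpha\in(0,\frac12)$ with

$$\alpha R\le\rho/2,\qquad \alpha M\le(1-\delta-\alpha)\,\omega(\delta\rho/2).$$

Put $q'=p+\delta(q-p)$ and

$$y=(1-\delta-\alpha)p+\delta v+\alpha q'=p+\delta(v-p)+\alpha\delta(q-p).$$

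Then $q',y\in\mathcal K$ and $\delta\rho/2\le\|y-p\|\le2\delta R$. By convexity and (C1),

$$0=f(y,y)\le(1-\delta-\alpha)f(y,p)+\delta f(y,v)+\alpha f(y,q')\le\delta f(y,v).$$

Pseudomonotonicity gives $f(v,y)\le0$. Take $\alpha_2=\delta$ and $\alpha_3=\alpha\delta$. □

## 3. Main Results

---

**Algorithm 1.** Relaxed inertial subgradient extragradient method with an optional safeguard.

**Step 0:** Choose $u_{-1},u_0\in\mathcal H$, steps $\zeta_n$ satisfying (3), and $\mu\in(0,+\infty]$. Choose $\theta_n\in[0,1)$ with $\theta_n\to\theta<1$, and $\vartheta_n>0$ satisfying one of the following:

**(P1)** $\vartheta_n\to\vartheta$, where $0<\vartheta<\dfrac{2(1+\theta)}{1+2\theta}$;

**(P2)** $0<\liminf\vartheta_n\le\limsup\vartheta_n<\dfrac{2(1-\theta)^2}{1-\theta+2\theta^2}$.

**Step 1:** Put $w_n=u_n+\theta_n(u_n-u_{n-1})$. For $\lambda=\zeta_n,\zeta_n/2,\zeta_n/4,\dots$, compute

$$v=\arg\min_{y\in\mathcal K}\Big\{\lambda f(w_n,y)+\tfrac12\|w_n-y\|^2\Big\},$$

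a vector $t\in\partial_2f(w_n,v)$ with $w_n-\lambda t-v\in N_{\mathcal K}(v)$, and any $\xi\in\partial_2f(v,v)$, until

$$\lambda(\|t\|+\|\xi\|)^3\le\mu. \tag{8}$$

Denote the accepted values by $\lambda_n,v_n,t_n,\xi_n$.

**Step 2:** Form $\mathcal H_n=\{z\in\mathcal H:\langle w_n-\lambda_nt_n-v_n,z-v_n\rangle\le0\}$, which contains $\mathcal K$.

**Step 3:** Compute $\eta_n=\arg\min_{y\in\mathcal H_n}\{\lambda_nf(v_n,y)+\frac12\|w_n-y\|^2\}$.

**Step 4:** Put $u_{n+1}=(1-\vartheta_n)w_n+\vartheta_n\eta_n$, increase $n$ by one, and return to Step 1.

---

For $\mu=+\infty$, test (8) is void, $\lambda_n=\zeta_n$, and this is the iteration of [4]. If $v_n=w_n$, then $w_n=p$ by (6) and one may stop. In the analysis we let the iteration continue.

**Remark 1.** The proof in [4] uses three things implicitly: the inclusion $\mathcal K\subset\mathcal H_n$, the Lipschitz-type inequality at points outside $\mathcal K$ as in (2), and the bound $\vartheta_n\le1$. We read its theorem accordingly. By Lemma 3, its assumptions on $f$ imply (C1)–(C3).

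Its parameters satisfy (P2). Indeed, there $\theta_n$ is non-decreasing with an upper bound $\bar\theta<1$, so $\theta_n\to\theta\le\bar\theta$. If $\bar\theta>0$, condition (5) of [4] gives, for some $\delta>0$,

$$\bar\theta\,\vartheta_n\le\frac1{4(1+\bar\theta)+\delta}-\frac{\bar\theta^2}{\delta}\le\frac{(1-\bar\theta)^2}{4(1+\bar\theta)},$$

where the last step is the Cauchy–Schwarz inequality. For $\theta\ge1/3$, this yields $\vartheta_n\le(1-\theta)^2/(4\theta(1+\theta))$, which implies (P2). For $\theta<1/3$, (P2) follows from $\vartheta_n\le1$.

**Notation.** From now on (C1)–(C3) are in force. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put

$$d_n=u_n-u_{n-1},\qquad r_n=w_n-\eta_n,\qquad \varepsilon_n=\lambda_n(\|t_n\|+\|\xi_n\|),\qquad D_n=\langle r_n,\eta_n-p\rangle.$$

Step 4 gives

$$d_{n+1}=\theta_nd_n-\vartheta_nr_n,\qquad \eta_n=u_{n+1}+(\vartheta_n-1)r_n. \tag{9}$$

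We use a change of variables that is standard for momentum methods (compare [6,14,16]):

$$\tau_n=\sum_{k\ge0}\theta_n\theta_{n+1}\cdots\theta_{n+k},\qquad z_n=u_n+\tau_nd_n,\qquad \kappa_n=(1+\tau_{n+1})\vartheta_n.$$

Then $\tau_n=\theta_n(1+\tau_{n+1})$ and $\tau_n\to\theta/(1-\theta)$, so $c\le\kappa_n\le C$. By (9),

$$z_{n+1}=z_n-\kappa_nr_n,\qquad z_n-\eta_n=r_n+(\tau_n-\theta_n)d_n.$$

Hence, for every $y\in\mathcal H$,

$$\begin{aligned}\|z_{n+1}-y\|^2={}&\|z_n-y\|^2-2\kappa_n\langle r_n,\eta_n-y\rangle\\&-\kappa_n(2-\kappa_n)\|r_n\|^2-2\kappa_n(\tau_n-\theta_n)\langle r_n,d_n\rangle.\end{aligned} \tag{10}$$

**Lemma 5.** *The search in Step 1 is finite. If $w_n$ converges strongly to a point of $\mathcal K$, then $\lambda_n=\zeta_n$ for large $n$, and $\varepsilon_n=O(\zeta_n)$. Moreover, for all $n$, with $\Delta_n=\Delta(w_n,v_n,\eta_n)$,*

$$\|v_n-P_{\mathcal K}w_n\|\le\varepsilon_n,\qquad\|\eta_n-v_n\|\le\varepsilon_n, \tag{11}$$

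$$\langle r_n,\eta_n-y\rangle\ge-\lambda_nf(v_n,y)-\varepsilon_n^2,\quad\forall\,y\in\mathcal K, \tag{12}$$

$$\|\eta_n-v_n\|^2\le\lambda_n\Delta_n,\qquad D_n\ge\lambda_n\omega(\|v_n-p\|)+\langle w_n-v_n,\eta_n-v_n\rangle-\lambda_n\Delta_n. \tag{13}$$

**Proof.** For fixed $n$, the trial points tend to $P_{\mathcal K}w_n$ as $\lambda\to0$, by (7). The vectors $t$ stay bounded by (C2), and the vectors $\xi$ by (C3). So (8) is eventually met.

Suppose $w_n\to\bar y\in\mathcal K$. By (C3), the sets $\partial_2f(w_n,P_{\mathcal K}w_n)$ are uniformly bounded for large $n$. By (7), the first trial points, for which $\lambda=\zeta_n$, tend to $\bar y$. Their vectors $t,\xi$ are bounded by (C3). Thus the first trial is accepted for large $n$, and $\varepsilon_n=O(\zeta_n)$.

The first part of (11) is (7). Next, take $s_n\in\partial_2f(v_n,\eta_n)$ with $r_n-\lambda_ns_n\in N_{\mathcal H_n}(\eta_n)$. Test this inclusion at $v_n$ and add the inequality expressing $\eta_n\in\mathcal H_n$. This gives

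$$\|\eta_n-v_n\|^2\le\lambda_n\langle t_n-s_n,\eta_n-v_n\rangle.$$

By monotonicity, the right-hand side is at most $\lambda_n\langle t_n-\xi_n,\eta_n-v_n\rangle$, which completes (11). By the subgradient inequalities, it is also at most $\lambda_n\Delta_n$.

Finally, (6) gives $\langle r_n,\eta_n-y\rangle\ge\lambda_nf(v_n,\eta_n)-\lambda_nf(v_n,y)$ for $y\in\mathcal K$. Then (12) follows from $\lambda_nf(v_n,\eta_n)\ge\lambda_n\langle\xi_n,\eta_n-v_n\rangle\ge-\varepsilon_n^2$. The second part of (13) follows from (C1) and

$$\lambda_nf(v_n,\eta_n)+\lambda_n\Delta_n\ge\lambda_n\langle t_n,\eta_n-v_n\rangle\ge\langle w_n-v_n,\eta_n-v_n\rangle.\qquad\square$$

The next lemma is the source of the range (5). It compares consecutive iterates with each other, as is done for Nesterov's method in minimization (see [19]), but it needs no objective function.

**Lemma 6.** *Assume* (P1). *Let $\{x_n\}$ be any sequence in $\mathcal H$, and put $e_n=x_n-\eta_n$. There are numbers $V_n\ge c\|d_n\|^2$ such that, for large $n$,*

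$$V_{n+1}+\langle w_n-x_n,x_n-x_{n-1}\rangle\le V_n-c\,(V_n+\|r_n\|^2)+C\|e_n\|^2. \tag{14}$$

**Proof.** Put $\sigma=\vartheta-1$ and $S_n=\|d_n\|^2+\|d_{n+1}\|^2+\|r_{n-1}\|^2+\|r_n\|^2$. By (9),

$$\eta_n-\eta_{n-1}=d_{n+1}+(\vartheta_n-1)r_n-(\vartheta_{n-1}-1)r_{n-1}. \tag{15}$$

Squaring $\theta_nd_n=d_{n+1}+\vartheta_nr_n$ gives

$$2\vartheta\langle r_n,d_{n+1}\rangle=\theta^2\|d_n\|^2-\|d_{n+1}\|^2-\vartheta^2\|r_n\|^2+o(1)S_n. \tag{16}$$

The Cauchy–Schwarz inequality applied to $\vartheta_nr_n=\theta_nd_n-d_{n+1}$ gives

$$0\le\theta\|d_n\|^2+\|d_{n+1}\|^2-\frac{\vartheta^2}{1+\theta}\|r_n\|^2+o(1)S_n. \tag{17}$$

Take the inner product of (15) with $2\vartheta r_n$, use (16) and $2|\langle r_n,r_{n-1}\rangle|\le\|r_n\|^2+\|r_{n-1}\|^2$, and add $m$ times (17), where $0<m<1-\theta$. We obtain

$$2\vartheta\langle r_n,\eta_n-\eta_{n-1}\rangle\le a_0\|d_n\|^2-a_1\|d_{n+1}\|^2+b_0\|r_{n-1}\|^2-b_1\|r_n\|^2+o(1)S_n,$$

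where

$$a_0=\theta^2+m\theta,\quad a_1=1-m,\quad b_0=\vartheta|\sigma|,\quad b_1=\vartheta^2\Big(1+\frac m{1+\theta}\Big)-2\vartheta\sigma-\vartheta|\sigma|.$$

Here $a_1-a_0=(1+\theta)(1-\theta-m)>0$. As $m\uparrow1-\theta$,

$$b_1-b_0\to2\vartheta\Big(\frac{\vartheta}{1+\theta}-2\max\{\vartheta-1,0\}\Big),$$

and this limit is positive exactly when $\vartheta<2(1+\theta)/(1+2\theta)$. Fix $m$ with $b_1>b_0$, and define

$$U_n=\frac{(a_0+a_1)\|d_n\|^2+(b_0+b_1)\|r_{n-1}\|^2}{4\vartheta}.$$

Then, for some $c_0>0$ and all large $n$,

$$U_{n+1}-U_n+\langle r_n,\eta_n-\eta_{n-1}\rangle\le-2c_0S_n.$$

Now $w_n-x_n=r_n-e_n$ and $x_n-x_{n-1}=\eta_n-\eta_{n-1}+e_n-e_{n-1}$. Also $\|\eta_n-\eta_{n-1}\|^2\le CS_n$ by (15). Young's inequality therefore gives $C_0>0$ with

$$\langle w_n-x_n,x_n-x_{n-1}\rangle\le\langle r_n,\eta_n-\eta_{n-1}\rangle+c_0S_n+C_0(\|e_n\|^2+\|e_{n-1}\|^2).$$

For $V_n=U_n+2C_0\|e_{n-1}\|^2$, we conclude that

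$$V_{n+1}-V_n+\langle w_n-x_n,x_n-x_{n-1}\rangle\le-c_0S_n-C_0\|e_{n-1}\|^2+3C_0\|e_n\|^2.$$

Since $U_n+\|r_n\|^2\le CS_n$, this implies (14). □

For (P2), we use the classical estimate behind (4), written in the present variables.

**Lemma 7.** *Assume* (P2). *There is $a>0$ such that $W_n(y)=\|z_n-y\|^2+a(1-\theta)^{-2}\|d_n\|^2$ satisfies, for large $n$ and all $y\in\mathcal H$,*

$$W_{n+1}(y)\le W_n(y)-2\kappa_n\langle r_n,\eta_n-y\rangle-c\,(\|d_n\|^2+\|r_n\|^2). \tag{18}$$

**Proof.** Put $\bar\vartheta=\limsup\vartheta_n$ and $g_n=\vartheta_nr_n$. We have $\kappa_n=\vartheta_n/(1-\theta)+o(1)$ and $\tau_n-\theta_n\to\theta^2/(1-\theta)$. By (9) and (10), the quantity

$$(1-\theta)^2\big[W_{n+1}(y)-W_n(y)+2\kappa_n\langle r_n,\eta_n-y\rangle\big]$$

does not depend on $y$ and is at most

$$-a(1-\theta^2)\|d_n\|^2-2\theta(\theta+a)\langle g_n,d_n\rangle-\Big(\frac{2(1-\theta)}{\bar\vartheta}-1-a\Big)\|g_n\|^2+o(1)(\|d_n\|^2+\|g_n\|^2).$$

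The quadratic form is negative definite if

$$\frac{2(1-\theta)}{\bar\vartheta}>1+a+\frac{\theta^2(\theta+a)^2}{a(1-\theta^2)}.$$

For $\theta>0$, take $a=\theta^2$. The right-hand side becomes $(1-\theta+2\theta^2)/(1-\theta)$, and the inequality is (P2). For $\theta=0$, take $a$ small. □

**Lemma 8.** *Assume* (P1) *or* (P2). *There are $V_n\ge c\|d_n\|^2$ and $A>0$ such that $E_n=\|z_n-p\|^2+AV_n$ satisfies, for large $n$,*

$$E_{n+1}\le E_n-2\kappa_nD_n-V_n-\|r_n\|^2+C\varepsilon_n^2, \tag{19}$$

$$D_n\ge\lambda_n\omega(\|v_n-p\|)-\varepsilon_n^2,\qquad \|z_n-v_n\|^2\le C(V_n+\|r_n\|^2+\varepsilon_n^2). \tag{20}$$

**Proof.** We first find $V_n\ge c\|d_n\|^2$ with

$$V_{n+1}\le V_n-c\,(V_n+\|r_n\|^2)+C\varepsilon_n^2. \tag{21}$$

Let $x_n=P_{\mathcal K}w_n$ and $e_n=x_n-\eta_n$, so that $\|e_n\|\le2\varepsilon_n$ by (11). Under (P1), inequality (21) follows from Lemma 6, because $\langle w_n-x_n,x_n-x_{n-1}\rangle\ge0$.

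Under (P2), put $q_n=P_{\mathcal K}z_n$ and $V_n=W_n(q_n)=\min_{y\in\mathcal K}W_n(y)$. Since $\|x_n-q_n\|\le\|w_n-z_n\|\le C\|d_n\|$,

$$\langle r_n,\eta_n-q_n\rangle=\langle w_n-x_n,x_n-q_n\rangle+\langle e_n,x_n-q_n\rangle-\langle r_n,e_n\rangle\ge-C\varepsilon_n(\|d_n\|+\|r_n\|).$$

Also $V_{n+1}\le W_{n+1}(q_n)$ and $V_n\le W_n(x_n)\le C(\|d_n\|^2+\|r_n\|^2+\varepsilon_n^2)$. So (18) and Young's inequality give (21).

Adding a large multiple $A$ of (21) to (10), with $y=p$, proves (19). The first part of (20) follows from (12) and (C1). The second follows from (11) and the formula for $z_n-\eta_n$. □

**Theorem 1.** *Let $f$ satisfy* (C1)–(C3), *and suppose that one of the following holds:*

(a) *$\mu<+\infty$, and* (P1) *or* (P2) *holds;*

(b) *$\mu=+\infty$,* (P1) *or* (P2) *holds, $\omega(r)=\gamma r^2$, and there is $M>0$ with*

$$\|t\|\le M(1+\|x\|+\|y\|),\quad\forall\,x\in\mathcal H,\ y\in\mathcal K,\ t\in\partial_2f(x,y); \tag{22}$$

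(c) *$\mu=+\infty$,* (P2) *holds, and $f$ satisfies* (2).

*Then the sequences $\{u_n\},\{w_n\},\{v_n\},\{\eta_n\}$ of Algorithm 1 converge strongly to $p$, and $\lambda_n=\zeta_n$ for all but finitely many $n$.*

The main content lies in (a) and (b). Case (c) follows the classical argument, and is included so that the statement contains Theorem 1 of [4].

**Proof.** In each case it suffices to show that $z_n\to p$, $d_n\to0$ and $\eta_n-v_n\to0$. Then $r_n\to0$ by (9), all four sequences tend to $p$, and Lemma 5 gives the assertion about $\lambda_n$. Note from (20) that

$$E_n\le C\big(\|v_n-p\|^2+V_n+\|r_n\|^2+\varepsilon_n^2\big). \tag{23}$$

*Case* (a). Test (8) gives

$$\varepsilon_n^2\le\mu^{2/3}\lambda_n^{4/3}=o(\lambda_n). \tag{24}$$

We first prove that $\sum\lambda_n=+\infty$. Suppose not. Then $\sum\varepsilon_n^2<+\infty$. Since $D_n+\varepsilon_n^2\ge0$, inequality (19) shows that $E_n$ converges and that

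$$\sum_n\big(|D_n|+V_n+\|r_n\|^2\big)<+\infty. \tag{25}$$

Consequently $\|z_n-p\|$ has a limit $\ell$, and $z_n-w_n\to0$, $z_n-v_n\to0$. In particular, $\operatorname{dist}(z_n,\mathcal K)\to0$.

We claim that $z_n$ converges strongly. This is clear if $\ell=0$. If $\ell>0$, apply Lemma 4 with $\rho=\ell/2$ and $R=2\ell$. For large $n$ and every $q\in\mathcal K$ with $\|q-p\|\le2\ell$, inequality (12) at $y=\alpha_1p+\alpha_2v_n+\alpha_3q$ gives

$$\alpha_1D_n+\alpha_2\langle r_n,\eta_n-v_n\rangle+\alpha_3\langle r_n,\eta_n-q\rangle\ge-\varepsilon_n^2.$$

Thus $\langle r_n,\eta_n-q\rangle\ge-C(|D_n|+\|r_n\|^2+\varepsilon_n^2)$, uniformly in $q$. By (10) and (25), there are summable numbers $\sigma_n\ge0$, independent of $q$, with

$$\|z_{n+1}-q\|^2\le\|z_n-q\|^2+\sigma_n.$$

For large $k$ we may take $q=P_{\mathcal K}z_k$, since $\|P_{\mathcal K}z_k-p\|\le\|z_k-p\|\le2\ell$. Then

$$\sup_{n\ge k}\|z_n-z_k\|\le\operatorname{dist}(z_k,\mathcal K)+\Big(\operatorname{dist}(z_k,\mathcal K)^2+\sum_{j\ge k}\sigma_j\Big)^{1/2}\to0\quad(k\to\infty).$$

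This proves the claim. The limit lies in $\mathcal K$ and is also the limit of $w_n$. By Lemma 5, $\lambda_n=\zeta_n$ for large $n$, which contradicts $\sum\lambda_n<+\infty$.

Hence $\sum\lambda_n=+\infty$. Fix $\delta>0$. By (23), there is $\delta'>0$ such that, for large $n$, the inequality $E_n\ge\delta$ forces $\|v_n-p\|\ge\delta'$ or $V_n+\|r_n\|^2\ge\delta'$. In either event, (19), (20) and (24) give $E_{n+1}\le E_n-c_\delta\lambda_n$ for large $n$. They also give $E_{n+1}\le E_n+o(1)$. By Lemma 2, $E_n\to0$. Finally, $\|\eta_n-v_n\|\le\varepsilon_n\to0$.

*Case* (b). By (7) and (22), $\|v_n\|\le C(1+\|w_n\|)$. Also $\|w_n\|^2\le C(1+E_n)$. Using (22) again, we get $\varepsilon_n^2\le C\zeta_n^2(1+E_n)$. By (19), (20) and (23), for large $n$,

$$E_{n+1}\le E_n-c\zeta_nE_n+C\varepsilon_n^2\le\Big(1-\frac c2\zeta_n\Big)E_n+C\zeta_n^2.$$

Lemma 2 gives $E_n\to0$, and then $\varepsilon_n\to0$.

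*Case* (c). By (2), $\Delta_n\le C(\|r_n\|^2+\|\eta_n-v_n\|^2)$. Hence (13) gives

$$\|\eta_n-v_n\|\le o(1)\|r_n\|,\qquad D_n\ge\zeta_n\omega(\|v_n-p\|)-o(1)\|r_n\|^2.$$

By (18), for large $n$,

$$W_{n+1}(p)\le W_n(p)-c\big(\zeta_n\omega(\|v_n-p\|)+\|d_n\|^2+\|r_n\|^2\big).$$

Since $W_n(p)\le C(\|v_n-p\|^2+\|d_n\|^2+\|r_n\|^2)$, Lemma 2 gives $W_n(p)\to0$. Then $r_n\to0$ by (9), and so $\eta_n-v_n\to0$. □

The next theorem measures the effect of inertia on the rate.

**Theorem 2.** *In the setting of Theorem 1, assume* (P1) *and $\omega(r)=\gamma r^2$. Put $\kappa=\vartheta/(1-\theta)$.*

(i) *Let $\zeta_n=\zeta_0(n+1)^{-s}$, where either $0<s<1$, or $s=1$ and $2\gamma\kappa\zeta_0>1$. Then $\|u_n-p\|^2=O(n^{-s})$.*

(ii) *Suppose that $\limsup\zeta_{n+1}/\zeta_n\le1$ and that, for some $L>0$,*

$$|\Delta(x,y,z)|\le L\|x-y\|\,\|y-z\| \tag{26}$$

*for all $x,z\in\mathcal H$ and $y\in\mathcal K$ in a neighborhood of $p$. Then, for every $\beta\in(0,\gamma\kappa)$,*

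$$\|u_n-p\|=O\Big(\exp\Big(-\beta\sum_{k<n}\zeta_k\Big)\Big). \tag{27}$$

**Proof.** All inequalities below are for large $n$. By Theorem 1 and Lemma 5, $\lambda_n=\zeta_n$ and $\varepsilon_n=O(\zeta_n)$. Also $\kappa_n\to\kappa$. For $\delta\in(0,1)$ we have

$$\|v_n-p\|^2\ge(1-\delta)\|z_n-p\|^2-\delta^{-1}\|z_n-v_n\|^2. \tag{28}$$

(i) Let $0<\beta<\gamma\kappa$. Insert (20) and (28), with $\delta$ small, into (19). The terms of order $\zeta_n(V_n+\|r_n\|^2)$ are absorbed by $-V_n-\|r_n\|^2$, so

$$E_{n+1}\le(1-2\beta\zeta_n)E_n+C\zeta_n^2.$$

Since $\zeta_n-\zeta_{n+1}\le s\zeta_n/(n+1)$, we can choose $\beta$ and $\beta'<2\beta$ with $\zeta_{n+1}\ge\zeta_n-\beta'\zeta_n^2$. For a sufficiently large $N\ge C/(2\beta-\beta')$, induction gives $E_n\le N\zeta_n$. Finally, $\|u_n-p\|^2\le CE_n$.

(ii) We apply Lemma 6 to a more accurate comparison sequence. Let $\psi=f(p,\cdot)$, so that $\psi\ge0$ on $\mathcal K$ and $\psi(p)=0$. Define

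$$x_n=\arg\min_{y\in\mathcal K}\Big\{\zeta_n\psi(y)+\tfrac12\|w_n-y\|^2\Big\},\qquad Q_{n+1}=\zeta_n\psi(x_n)\ge0,\qquad\rho_n=\|w_n-p\|.$$

Let $e_n=x_n-\eta_n$, and let $V_n$ now be given by Lemma 6 for this sequence. By (6) and the assumption on the steps,

$$\langle w_n-x_n,x_n-p\rangle\ge Q_{n+1},\qquad\langle w_n-x_n,x_n-x_{n-1}\rangle\ge Q_{n+1}-(1+o(1))Q_n. \tag{29}$$

The first inequality shows that $\|x_n-p\|\le\rho_n$ and $\|w_n-x_n\|\le\rho_n$. In particular $x_n\to p$, so (26) applies to all the points used below.

Add (6) for $v_n$, tested at $x_n$, to (6) for $x_n$, tested at $v_n$. This gives

$$\|v_n-x_n\|^2\le\zeta_n\big[\Delta(w_n,v_n,x_n)-\Delta(p,v_n,x_n)\big].$$

By (26), $\|v_n-x_n\|\le2L\zeta_n(\rho_n+\|v_n-x_n\|)$. By (13) and (26), $\|\eta_n-v_n\|\le L\zeta_n\|w_n-v_n\|$. Therefore

$$\|e_n\|\le C\zeta_n\rho_n,\qquad\|r_n\|\le C\rho_n,\qquad\|w_n-v_n\|\le2\|r_n\|.$$

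We now bound $D_n$ below in two ways. From (13),

$$D_n\ge\gamma\zeta_n\|v_n-p\|^2-C\zeta_n\|r_n\|^2.$$

From (29),

$$D_n=\langle w_n-x_n,x_n-p\rangle+\langle e_n,x_n-p\rangle-\langle r_n,e_n\rangle\ge Q_{n+1}-C\zeta_n\rho_n^2.$$

Average these bounds with weights $1-\delta$ and $\delta$. Then use (28), $\|z_n-v_n\|^2\le C(V_n+\|r_n\|^2)$ and $\rho_n^2\le2\|z_n-p\|^2+CV_n$. We obtain

$$D_n\ge\delta Q_{n+1}+(\gamma-C_1\delta)\zeta_n\|z_n-p\|^2-C_\delta\zeta_n(V_n+\|r_n\|^2), \tag{30}$$

where $C_1$ does not depend on $\delta$.

By (10), (14) and (29), for a sufficiently large $A$,

$$\begin{aligned}\|z_{n+1}-p\|^2+A(V_{n+1}+Q_{n+1})\le{}&\|z_n-p\|^2+A(V_n+Q_n)+o(1)Q_n\\&-2\kappa_nD_n-V_n-\|r_n\|^2+C\zeta_n^2\rho_n^2.\end{aligned}$$

Fix $\delta$ with $\kappa(\gamma-C_1\delta)>\beta$, and put $F_n=\|z_n-p\|^2+AV_n+(A+\kappa\delta)Q_n$. Inserting (30) and using $2\kappa_n\ge\kappa$, we find

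$$F_{n+1}\le F_n-2\beta\zeta_n\|z_n-p\|^2-\tfrac12V_n-\tfrac12\kappa\delta Q_n\le(1-2\beta\zeta_n)F_n.$$

Since $\|u_n-p\|^2\le CF_n$, this proves (27). □

**Remark 2.** Throughout the classical range (4) one has $\kappa<2$, and all such values are already reached with $\theta=0$. In the range (5), $\kappa$ is unbounded. Thus it is only beyond (4) that inertia improves the exponent over plain relaxation. The estimates are asymptotic, and their implied constants depend on the parameters.

We now specialize to variational inequalities, where $f(x,y)=\langle G(x),y-x\rangle$ with $G:\mathcal H\to\mathcal H$. Here $t_n=G(w_n)$, $\xi_n=G(v_n)$, and

$$v_n=P_{\mathcal K}(w_n-\lambda_nG(w_n)),\qquad\eta_n=P_{\mathcal H_n}(w_n-\lambda_nG(v_n)).$$

**Corollary 1.** *Suppose that this $f$ is $\gamma$-strongly pseudomonotone, that the variational inequality has a solution $p$, and that* (P1) *or* (P2) *holds.*

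(i) *If $G$ is bounded near each point of $\mathcal K$ and $\mu<+\infty$, then $u_n\to p$ strongly.*

(ii) *If $G$ is Lipschitz on $\mathcal H$, the same holds for $\mu=+\infty$. If, in addition,* (P1) *holds and the steps are non-increasing, then* (27) *holds for every $0<\beta<\gamma\vartheta/(1-\theta)$.*

**Proof.** We have $\partial_2f(x,y)=\{G(x)\}$ and $\Delta(x,y,z)=\langle G(x)-G(y),z-y\rangle$. So local boundedness gives (C3), and Lipschitz continuity gives (22) and (26). Apply Theorems 1 and 2. □

## 4. Illustration

Table 1 compares the upper bounds on a constant relaxation parameter. The pair $(\theta,\vartheta)=(0.5,0.8)$, which appears to be the one used in the experiments of [4], satisfies (5) but neither of the earlier conditions.

**Table 1.** Upper bounds on $\vartheta$ (rounded).

| $\theta$ | Implied by [4] (Remark 1) | Classical range (4) | Range (5) |
|---|---|---|---|
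| 0.2 | 0.667 | 1.455 | 1.714 |
| 0.5 | 0.083 | 0.500 | 1.500 |
| 0.9 | 0.0015 | 0.012 | 1.357 |

The following examples use constant parameters and are analyzed exactly.

**Example 1** (The bound on $\vartheta$ is sharp). Let $\theta\in[0,1)$ and $\vartheta\ge2(1+\theta)/(1+2\theta)$. Take $\mathcal H=\mathbb R^2$, $\mathcal K=\mathbb R\times\{0\}$ and $G(x_1,x_2)=(x_1,0)$. This operator is Lipschitz, and strongly monotone on $\mathcal K$.

For any steps and any $\mu$, the second coordinate of $\eta_n$ is zero. So the second coordinate $b_n$ of $u_n$ satisfies

$$b_{n+1}=(1-\vartheta)\big((1+\theta)b_n-\theta b_{n-1}\big).$$

The characteristic polynomial $\chi(s)=s^2+(\vartheta-1)((1+\theta)s-\theta)$ has $\chi(-1)=1-(\vartheta-1)(1+2\theta)\le0$. It therefore has a root $s\le-1$, and the solution $b_n=s^n$ does not converge.

**Example 2** (The bound $\theta<1$ is needed). Let $\theta\ge1$, $\vartheta>0$, $\mu=+\infty$ and $\zeta_n=1/(n+1)$. Take $\mathcal K=\mathcal H=\mathbb R$ and $G(x)=\gamma x$, where $0<\gamma<1$ and $\gamma\vartheta\le1/4$. Then

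$$u_{n+1}=(1-\vartheta s_n)w_n,\qquad s_n=\gamma\zeta_n(1-\gamma\zeta_n). \tag{31}$$

For two independent solutions $u_n,u_n'$, the determinant $J_n=d_nu_n'-d_n'u_n$ satisfies $J_{n+1}=\theta(1-\vartheta s_n)J_n$. Hence $|J_n|\ge c\,\theta^nn^{-1/4}$.

Suppose both solutions are bounded. Then $\theta=1$, so $d_{n+1}-d_n=O(1/n)$ and $u_{n+k}-u_n=kd_n+O(k^2/n)$. Taking $k=\lceil\sqrt n\rceil$ gives $d_n=O(n^{-1/2})$, and likewise for $d_n'$. Thus $J_n=O(n^{-1/2})$, a contradiction.

By Corollary 1 and Examples 1 and 2, the method of [4] with constant $\theta\ge0$ and $\vartheta>0$ converges for all solvable Lipschitz strongly pseudomonotone variational inequalities, all starting points and all steps (3) **if and only if** (5) holds.

**Example 3** (The exponent in (27) is sharp). Consider (31) with $(\theta,\vartheta)$ in (5), any $\gamma>0$, $u_{-1}=u_0\ne0$, and any steps (3) with $\sup\zeta_n$ sufficiently small. Put $\tau=\theta/(1-\theta)$ and $h_n=d_n/z_n$. Since $w_n=z_n-\theta\tau d_n$,

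$$\frac{z_{n+1}}{z_n}=1-\kappa s_n(1-\theta\tau h_n),\qquad h_{n+1}=\frac{\theta h_n-\vartheta s_n(1-\theta\tau h_n)}{1-\kappa s_n(1-\theta\tau h_n)}.$$

Starting from $h_0=0$, induction gives $z_n\neq0$ and $|h_{n+1}|\le\frac{1+\theta}2|h_n|+C\zeta_n\le1$. Thus $h_n\to0$, $u_n/z_n\to1$, and

$$\log|u_n|=-\Big(\frac{\gamma\vartheta}{1-\theta}+o(1)\Big)\sum_{k<n}\zeta_k.$$

**Example 4** (The safeguard and the growth condition cannot both be dropped). Take $\mathcal K=\mathcal H=\mathbb R$ and

$$f(x,y)=x(y-x)+y^4-x^4.$$

Then $f(x,y)+f(y,x)=-(x-y)^2$ and $\Delta(x,y,z)=(x-y)(z-y)$. So $f$ is strongly pseudomonotone and of Lipschitz type, with $p=0$. Let $\theta=3/4$, $\vartheta=1$ and $\mu=+\infty$. An iteration with step $\lambda\in[0,1]$ solves

$$v+4\lambda v^3=(1-\lambda)w,\qquad\eta+4\lambda\eta^3=w-\lambda v.$$

Hence $4\lambda|\eta|^3\le|w|$, and $\eta$ depends continuously on $(w,\lambda)$.

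Suppose the current state has $|u|\ge2^{k+3}$ and $|d|\le1$, where $k\ge1$. Use the step $1/k$. Then $|\eta|^3\le k|u|/2\le|u|^3/512$, so $|\eta|\le|u|/8$. If all later steps were zero, the differences would tend to zero and the iterates would tend to $\eta+3(\eta-u)$, whose modulus is at least $5|u|/2$. By continuity, finitely many positive steps smaller than $1/k$ lead to a state with $|u|\ge2^{k+4}$ and $|d|\le1$.

Start from $u_{-1}=u_0=16$ and repeat this for $k=1,2,\dots$. The resulting steps satisfy (3), and the iterates are unbounded. With the same steps and any finite $\mu$, Theorem 1(a) gives convergence.

## 5. Conclusions

With diminishing non-summable steps, the range of constant parameters for the relaxed inertial subgradient extragradient method is $0<\vartheta<2(1+\theta)/(1+2\theta)$ for each $\theta\in[0,1)$. For solvable strongly pseudomonotone problems satisfying (C2), this holds for the unchanged method under linear growth of the subgradients. With a safeguard that acts finitely often, it holds under local boundedness of the subgradients. Under the assumptions of Theorem 2(ii), inertia multiplies the sharp exponent of convergence by $1/(1-\theta)$. For relaxation sequences that do not converge, we have proved only the sufficient condition (P2).
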